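# The Minimum-Time Differential Game of Active Target Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar Target-Attacker-Defender (TAD) game with simple motion and point capture, an Attacker pursues a slower Target while avoiding a Defender that is as fast as the Attacker. Pure pursuit was proposed as the time-optimal attack and was later shown to lose the game. This paper determines the minimax capture time at every state of the Attacker's winning region, for every Target/Attacker speed ratio $0<\alpha<1$. The Value is explicit up to the solution of one scalar differential equation. It equals the pure pursuit time outside an explicit region in which the Defender trails the Attacker. Inside that region the Defender delays a capture that it cannot prevent. For $\alpha<1/\sqrt2$ the delay factor has supremum $(1-\alpha)/(\sqrt{1-\alpha^2}-\alpha)$. For $\alpha\ge1/\sqrt2$ it is unbounded, and its rate of growth is determined. Both bounds on the Value are proved by constructing strategies.

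## I. Introduction

A missile that attacks a defended aircraft is both a pursuer and an evader, and its time of flight is limited. Each side therefore needs to know whether capture can be forced, and how soon. These are the Game of Kind and the Game of Degree of Isaacs [1].

For the TAD game the first question is settled. Garcia, Casbeer, and Pachter [2] obtained the Barrier that bounds the Attacker's winning region $\mathcal R_c$. Related work treats a fast Defender [3], two Defenders [4], a surface Target in three dimensions [5], and linearized engagements with given final times [6]. Dorothy et al. [7] solved one-on-one games whose payoff is the place of capture.

The second question was raised by Liang et al. [8], who took capture time as the payoff in $\mathcal R_c$ and arrived at pure pursuit. Garcia, Casbeer, and Pachter [9] showed by counterexample that pure pursuit can leave $\mathcal R_c$ and be intercepted. They studied another payoff, the terminal Defender-Target distance (see also [10]), for which optimal paths are straight. To our knowledge the minimum-time game has remained unsolved. Its difficulty is that the Barrier acts as a state constraint. The Target and the Defender can use the threat of interception to bend the Attacker's path.

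This paper solves that game in the setting of [9]: planar simple motion, point capture, and one Defender as fast as the Attacker. Theorem 1 gives the Value throughout $\mathcal R_c$ and identifies exactly where the time predicted by pure pursuit is correct. Elsewhere the Attacker aims at a virtual target, and the limiting optimal play consists of a straight flight, a turn along the Barrier, and a tail chase. Theorem 2 shows a change of behavior at $\alpha=1/\sqrt2$. From this speed on, no bound on the capture time in terms of the Attacker-Target distance holds in $\mathcal R_c$. Thus, for any finite endurance, there are states at a given range that the Game of Kind awards to the Attacker but in which the Target outlasts it.

A curved phase sustained by two simultaneous threats also occurs in the two-evader game of Breakwell and Hagedorn [11]. Our proof uses a viability theorem of Cardaliaguet [12] and the idea of control with a guide from [13].

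Section II formulates the game and Section III solves it. Section IV determines the largest delay. Sections V and VI contain examples and conclusions.

## II. The TAD Differential Game

### A. Dynamics and payoff

The positions $A,T,D$ are complex numbers, and

$$\dot A=u,\quad \dot T=v,\quad \dot D=w,\qquad |u|\le1,\quad |v|\le\alpha,\quad |w|\le 1,\tag{1}$$

with measurable controls and $0<\alpha<1$. This is the model of [9], with speeds treated as upper bounds. We write $\beta=\sqrt{1-\alpha^2}$ and $\langle\cdot,\cdot\rangle$ for the real inner product. Gradients are regarded as complex numbers.

Initially $A\ne T$. The payoff $J$ is the first time at which $A=T$, provided that $A\neq D$ up to and including that time. Otherwise $J=\infty$. The Attacker minimizes $J$ and the $T/D$ team maximizes it. A side *guarantees* a bound if it has a nonanticipative strategy that achieves the bound against every control of the other side.

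### B. Game of Kind

Define

$$W=D-T,\qquad z=\frac{A-T}{W},\qquad g(z)=|z|+\alpha|1-z|,\qquad m=1-g.$$

The variable $z$ is the shape of the triangle of players. It satisfies

$$W\dot z=u-M,\qquad M=zw+(1-z)v,\qquad |M|\le g(z).\tag{2}$$

For $\omega\in\mathbb C$, call $P_\omega=\omega D+(1-\omega)T$ a *virtual target*. Its speed is at most $g(\omega)$. If $\omega\ne0,1$ and $|\hat u|=1$, the controls

$$w=\hat u\,\frac{\bar\omega}{|\omega|},\qquad v=\alpha\hat u\,\frac{1-\bar\omega}{|1-\omega|}\tag{3}$$

give $\dot P_\omega=g(\omega)\hat u$ and $\dot W=\hat u\,\overline{\nabla g(\omega)}\neq0$.

The Attacker's winning region is

$$\mathcal R_c=\{g(z)<1\}=\{|AT|+\alpha|AD|<|DT|\}.$$

This is the focal form of the hyperbolic Barrier of [2], [9]. We need the following version of one direction.

**Lemma 1.** If $W=0$ or $g(z)\ge1$, the team guarantees $J=\infty$ with open-loop controls.

*Proof.* If $W=0$, then $D$ stays with $T$. If $z=1$, then $A=D$. Otherwise use (3) with $\omega=z$, choosing $\hat u$ so that $\dot W$ is opposite to $W$. Then $T$ and $D$ meet at some time $t_1$, at the point $A(0)+t_1g(z)\hat u$. This point is at distance at least $t_1$ from $A(0)$, so capture before $t_1$ is impossible. Afterwards $D$ stays with $T$. ∎

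The set $\mathcal O=\{g\le1\}$ is a convex oval in the unit disk. It is symmetric about the real axis and has a vertex at $1$. Let $\mathcal O_-$ be its closed lower half. For $0\le\sigma\le\pi/2$ put

$$\varepsilon=\arcsin(\alpha\sin\sigma),\quad a=\cos\varepsilon,\quad b=\alpha\cos\sigma,\quad j=a+b,$$

$$k=\frac{a-b}{j}=\frac{\beta^2}{j^2},\quad \delta=\frac{2\cos\sigma}{j},\quad \zeta=-ke^{2i\sigma},\quad n=e^{i(2\sigma-\varepsilon)}.$$

Direct calculation gives

$$-\zeta=kne^{i\varepsilon},\quad 1-\zeta=\delta ne^{-i\sigma},\quad k+\alpha\delta=1,\quad \nabla g(\zeta)=-jn.\tag{4}$$

So $\zeta(\sigma)$ traces the lower boundary of $\mathcal O$ counterclockwise up to the vertex, and $n$ is the inner normal. A prime denotes the arclength derivative $(a/2k)\,d/d\sigma$. Then

$$\zeta'=-in,\qquad n'=i\kappa n,\qquad k'=\sin\varepsilon,\qquad \kappa=(a-b/2)/k.\tag{5}$$

### C. The Game of Degree in $\mathcal R_c$

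For $m(\omega)>0$ put $F_\omega(z)=|z-\omega|/m(\omega)$. Then $|W|F_\omega(z)=|P_\omega-A|/m(\omega)$. If $A$ heads at $P_\omega$ with unit velocity $\hat u$, then

$$\frac{d}{dt}\big(|W|F_\omega(z)\big)\le-1,\tag{6}$$

with equality under (3). The choice $\omega=0$ is pure pursuit and gives the time $|AT|/(1-\alpha)$. The problem is to find the correct $\omega$ for each shape.

## III. Optimal Strategies in $\mathcal R_c$

Let $j_*$ be the unique positive root of

$$j^3+(1+\alpha)(j^2-j)-\beta^2=0.\tag{7}$$

It lies in $(\beta,1)$. Since $j$ decreases from $1+\alpha$ to $\beta$, this root determines an angle $\sigma_*$. We have $\cos\sigma_*=(j_*^2-\beta^2)/(2\alpha j_*)<\alpha/2$, so $\sigma_*>\pi/3$. A subscript $*$ denotes evaluation at $\sigma_*$.

Put $f_0=k/(1-\alpha)$. For $0<\sigma<\pi/2$, $f\ge f_0$ and $0\le\chi\le\varepsilon$, let $\ell(\chi)$ be the positive root of

$$\ell=f\,m(\zeta+\ell ne^{i\chi}).$$

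The right side is concave in $\ell$ and vanishes at $0$, with slope $fj\cos\chi\ge(1+\alpha)a/j>1$. Hence the root is unique, simple, continuous in the data, and increasing in $f$. Set

$$\omega_\chi=\zeta+\ell(\chi)ne^{i\chi},\qquad q(\chi)=\frac{\sin\chi}{\ell(\chi)},\qquad Q(\sigma,f)=\max_{0\le\chi\le\varepsilon}q(\chi).$$

The Value is built from the scalar equation

$$\frac{d\ln f}{d\sigma}=\frac{2k}{a}\,Q(\sigma,f),\qquad f(\sigma_*)=f_0(\sigma_*).\tag{8}$$

Along its solution, let $\omega(\sigma)$ be the maximizing $\omega_\chi$. Let $\Gamma_\sigma$ be the circle through $\omega(\sigma)$ that is tangent to $\partial\mathcal O$ at $\zeta(\sigma)$. Let $\gamma_\sigma$ be its counterclockwise arc from $\zeta(\sigma)$ to the first point $p(\sigma)$ on the real axis.

For $z\in\mathcal O_-\setminus\{1\}$, set $\omega=\omega(\sigma)$ if $z\in\gamma_\sigma$ with $\sigma>\sigma_*$, and $\omega=0$ otherwise. Define $F(z)=F_\omega(z)$. In the upper half, conjugate both $z$ and $\omega$.

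**Theorem 1.** Consider the game (1) with $0<\alpha<1$.

(a) Equation (8) has a unique solution on $[\sigma_*,\pi/2)$, and the maximizer is unique along it. The arcs $\gamma_\sigma$ are disjoint and fill the part of $\mathcal O_-\setminus\{1\}$ between $\gamma_{\sigma_*}$ and the vertex. Thus $F$ is well defined.

(b) At every state in $\mathcal R_c$ the Value is

$$V=|W|F(z)=\frac{|\omega D+(1-\omega)T-A|}{1-|\omega|-\alpha|1-\omega|}.\tag{9}$$

The team guarantees $J\ge V$. For every $\eta>0$, the Attacker guarantees $J\le V+\eta$. Neither side needs the current control of the other.

(c) Let $\varphi=\angle ATD$ and $\varphi_*=\pi-2\sigma_*$. Then $V>|AT|/(1-\alpha)$ if and only if

$$\varphi<\varphi_*\quad\text{and}\quad \frac{|AT|}{|DT|}>\frac{k_*}{a_*}\cos(\varepsilon_*-\varphi_*+\varphi).\tag{10}$$

At all other states of $\mathcal R_c$, $V=|AT|/(1-\alpha)$.

The proof occupies the next four subsections.

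### A. The maximization in (8)

Fix $\sigma\in(0,\pi/2)$ and $f\ge f_0$. The set

$$\Omega=\{G\le1\},\qquad G(Z)=|Z-\zeta|/f+g(Z),$$

is convex and contains $0$. The points $\zeta$ and $\omega_\chi$ lie on its boundary.

We use the inversion $\xi(Z)=\overline{n/(Z-\zeta)}$, for which $\xi(\omega_\chi)=e^{i\chi}/\ell(\chi)$. For $x>0$, the set $\operatorname{Re}\xi=x$ is a circle of diameter $1/x$ tangent to $\partial\mathcal O$ at $\zeta$. For $q>0$, the set $\operatorname{Im}\xi=q$ is a circle of diameter $1/q$ orthogonal to it. By (4) and (5),

$$\xi(0)=\frac{e^{i\varepsilon}}k=:x_0+iq_0,\qquad \xi_1:=\xi(1)=\frac{e^{-i\sigma}}{\delta},\qquad x_0>\kappa,\qquad q_0=(\ln f_0)'.$$

Also $q(\varepsilon)\le q_0$, with equality exactly when $f=f_0$. In that case $\omega_\varepsilon=0$.

**Lemma 2.** If $Z\ne\zeta$, $\operatorname{Im}Z\le0$ and $\operatorname{Re}\xi(Z)\ge x_0$, then $g(Z)<1$.

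*Proof.* Write $Z=-re^{i\theta}$ with $r>0$ and $0\le\theta\le\pi$; the case $Z=0$ is clear. The oval is $r\le K(\theta):=k(\theta/2)$. The disk in question is

$$r\le\hat K(\theta):=\frac ka\cos(\theta-2\sigma-\varepsilon).$$

The functions $K$ and $\hat K$ agree to first order at $2\sigma$. Since $K_\theta=K\tan\varepsilon(\theta/2)$ is increasing, $K+K_{\theta\theta}>0$. Hence, for $\theta\ne2\sigma$,

$$K(\theta)-\hat K(\theta)=\int_{2\sigma}^{\theta}\sin(\theta-t)\,(K+K_{\theta\theta})(t)\,dt>0.\qquad∎$$

**Lemma 3.** The set $\{\chi\in(0,\varepsilon):q(\chi)>q_0\}$ is an interval, possibly empty. When $f=f_0$, it is nonempty if $\sigma>\sigma_*$, whereas $q(\chi)<q_0$ on $[0,\varepsilon)$ if $\sigma\le\sigma_*$.

*Proof.* Consider the points $Z$ with $\xi=x+iq_0$ and $x\ge x_0$. As $x$ increases, $\chi=\arg\xi$ decreases through $(0,\varepsilon]$. Put

$$\Psi(x)=\frac{m(Z)}{|Z-\zeta|}=|\xi|-(kx-a)-(1-k)|\xi-\xi_1|.$$

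Then $q(\chi)-q_0$ has the sign of $1/f-\Psi(x)$, and $\Psi(x_0)=1/f_0$.

Since $\operatorname{Im}(\xi-\xi_1)=q_0/(1-k)$,

$$\Psi_{xx}=q_0^2\Big(|\xi|^{-3}-\frac{|\xi-\xi_1|^{-3}}{1-k}\Big).$$

This has the sign of $(1-k)^{2/3}|\xi-\xi_1|^2-|\xi|^2$, which decreases strictly to $-\infty$ because $\operatorname{Re}\xi_1>0$. Moreover $\Psi_x\to0$ at infinity. So $\Psi_x$ is negative on an initial interval, possibly empty, and positive afterwards. This proves the first claim.

Finally, $\xi(0)-\xi_1=e^{i\sigma}/(k\delta)$. Using $2a=j+\beta^2/j$ and $2b=j-\beta^2/j$, we get

$$\Psi_x(x_0)=(1-k)(1-\cos\sigma)-(1-a)=(1-\cos\sigma)\Big[1-\frac{\beta^2}{j^2}-\alpha\,\frac{j-1+\alpha}{j+1-\alpha}\Big].$$

The bracket is a positive multiple of the cubic in (7). It is therefore negative exactly when $\sigma>\sigma_*$. ∎

Now let $\chi\in(0,\varepsilon)$ be a critical point of $q(\cdot)$ with $q=q(\chi)>q_0$. Write

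$$\omega=\omega_\chi,\quad \xi(\omega)=x+iq,\quad m=m(\omega),\quad \nu=-ne^{2i\chi},\quad N=i\nu.$$

Then $x=q\cot\chi>x_0$. The vector $\nu$ points from $\omega$ to the center of the circle $\Gamma=\{\operatorname{Re}\xi=x\}$.

Criticality means that $\partial\Omega$ is tangent at $\omega$ to the circle $\Lambda=\{\operatorname{Im}\xi=q\}$. Their common outer normal is $N$. The equation $\langle\nabla G(\omega),\nu\rangle=0$ reads

$$\langle\nabla g(\omega),\nu\rangle=mx.\tag{11}$$

Put $S=\langle\nabla g(\omega),N\rangle$, and let $C$ be the second derivative of $g$ at $\omega$ in the direction $\nu$. By (11), both

$$\omega_1=\omega+\frac{\nu}{x}\qquad\text{and}\qquad \omega_2=\omega+\frac{m}{\overline{\nabla g(\omega)}}$$

lie on $\Gamma$. The first is the antipode of $\omega$.

**Lemma 4.** The points $\omega$ and $\omega_1$ lie in the open upper half-plane, $0\le C\le qS$, and $q_{\chi\chi}<0$.

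*Proof.* The affine function $g(\omega)+\langle\nabla g(\omega),Z-\omega\rangle$ is at most $g(Z)$. It equals $1$ at $\omega_1$ and $\omega_2$. It is less than $1$ at $\zeta$, because $\omega$ is not on the line through $0$ and $\zeta$. Lemma 2 therefore gives $\operatorname{Im}\omega_1>0$ and $\operatorname{Im}\omega_2>0$. But $\operatorname{Im}\omega_2$ is a positive multiple of $\operatorname{Im}\omega$, so $\operatorname{Im}\omega>0$.

For $l=0,1$, put $r_l=|\omega-l|$ and $s_l=\langle\omega-l,N\rangle/r_l$. Then

$$S=s_0+\alpha s_1,\qquad C=s_0^2/r_0+\alpha s_1^2/r_1.$$

We show that $0\le s_l\le qr_l$.

The upper bound says that the point $l$ is not inside $\Lambda$. This holds because $\operatorname{Im}\xi(0)=q_0<q$ and $\operatorname{Im}\xi_1<0$.

Since $0\in\Omega$, we have $s_0\ge0$. Suppose that $s_1<0$. The line $\omega+\mathbb R\nu$ then meets $[0,1)$ at a point $c$, and $\operatorname{Im}\nu=r_1s_1-r_0s_0<0$. Thus $\omega_1$, being above the axis, lies between $\omega$ and $c$. This contradicts convexity, since $g(\omega)<1$, $g(c)<1$ and $g(\omega_1)\ge1$.

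It follows that $C\le qS$. The curvature of $\partial\Omega$ at $\omega$ is $(mq^2+C)/(mq+S)\le q$, whereas that of $\Lambda$ is $2q$. So $\partial\Omega$ leaves the disk $\operatorname{Im}\xi\ge q$ at second order, which gives $q_{\chi\chi}<0$. ∎

By Lemmas 3 and 4, whenever $Q>q_0$ the maximizer is unique, interior, and nondegenerate.

### B. The field of arcs

Extend $Q$ to $f<f_0$ by $Q(\sigma,f)=Q(\sigma,f_0)$. It is continuous, nonincreasing in $f$, and bounded on compact ranges of $\sigma$. So (8), which reads $(\ln f)'=Q$, has a unique forward solution on $[\sigma_*,\pi/2)$. This solution is strictly increasing.

Since $Q(\sigma,f_0)\ge(\ln f_0)'$, we have $f\ge f_0$. Equality at some $\sigma>\sigma_*$ would be a minimum of $f/f_0$ with positive derivative, by Lemma 3. Hence $f>f_0$ for $\sigma>\sigma_*$, and the open set $U=\{\sigma>\sigma_*:Q>q_0\}$ accumulates at $\sigma_*$.

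On $U$ the maximizer is continuously differentiable. Differentiate $|\omega-\zeta|/m(\omega)=f$ logarithmically. The contribution of $\zeta'$ is $q=(\ln f)'$, so $\omega'$ is tangent to $\partial\Omega$. Write $\omega'=h\nu$ with $h$ real. Differentiating $\xi=\xi(\omega)$ with the help of (5) gives $\xi'=-i\kappa\xi+i\xi^2+h|\xi|^2$. Thus

$$x'=h(x^2+q^2)-(2x-\kappa)q,\qquad q'=x^2-\kappa x-q^2,\qquad \chi'=x-\kappa-hq.\tag{12}$$

In the same way $q_0'=x_0^2-\kappa x_0-q_0^2$. Since $x>x_0>\kappa$,

$$(q-q_0)'\ge-(q+q_0)(q-q_0).$$

No component of $U$ can therefore end before $\pi/2$, and $U=(\sigma_*,\pi/2)$. By Lemma 3, the unique maximizer at $\sigma_*$ is $\chi=\varepsilon$. So $\omega(\sigma)$ is continuous at $\sigma_*$, where it vanishes.

Next differentiate (11), using $\nu'=(\kappa+2\chi')N$, $m'=-hmx$ and (12). The result is

$$h\,(mq^2+2qS-C)=(2x-\kappa)(mq+S).$$

By Lemma 4,

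$$0<hq\le2x-\kappa.\tag{13}$$

The lower bound will make the Attacker's path turn in one direction. The upper bound keeps the arcs from crossing, as we now show.

For $\sigma>\sigma_*$, Lemmas 2 and 4 show that $\gamma_\sigma\setminus\{\zeta\}$ lies in $\{g<1\}$, meets the axis transversally, and ends before $\omega_1$. At $\sigma_*$ the arc is the polar graph of $\hat K$ over $[2\sigma_*,\pi]$. There $\hat K>0$, because $\sigma_*>\pi/3$. In particular $p(\sigma_*)>0$.

Since $\xi(\omega_1)=x-ix^2/q$, a point $Z\in\gamma_\sigma\setminus\{\zeta\}$ has $\xi(Z)=x-iy$ with $y>x^2/q$. Holding $Z$ fixed, (12) and (13) give

$$\big(\operatorname{Re}\xi(Z)-x\big)'=(2x-\kappa)(y+q)-h(x^2+q^2)>0.\tag{14}$$

Each arc cuts $\mathcal O_-$ into two parts. The lower part of its disk lies in the part that does not contain the vertex. By (14), as $\sigma$ increases the arc moves with strictly positive normal velocity toward the part containing the vertex. A point can thus be crossed only in one direction, and hence only once.

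As $\sigma\to\pi/2$, the initial direction of the arc has argument $\vartheta_0\to\arccos\alpha$. Its chords from $\zeta$ have arguments between $\vartheta_0$ and $(\pi+\vartheta_0)/2$, and they rise by at most $\delta$. Hence

$$|Z-\zeta|=O(\delta)\quad\text{on }\gamma_\sigma.\tag{15}$$

So the arcs shrink to the vertex and sweep out the whole region. This proves (a).

The index $\sigma(Z)$ is continuous. By (14) it is continuously differentiable in the interior of the swept region. For fixed $Z$,

$$\big(\ln F_{\omega(\sigma)}(Z)\big)'=h\Big(x-\operatorname{Re}\frac{\nu}{Z-\omega}\Big).$$

This vanishes on $\Gamma_\sigma$ and is positive outside it. Two conclusions follow.

- We have $\nabla F(z)=\nabla F_\omega(z)$, with $\omega$ held fixed. Thus $F$ is $C^1$ on $\mathcal O_-\setminus\{0,1\}$, up to the boundary.
- Integrating from $\sigma_*$ to $\sigma(Z)$ gives $F(Z)>F_0(Z)$ beyond $\gamma_{\sigma_*}$. By the polar equation of that arc, this is the region (10). Hence (c) follows from (b).

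We also note that $|Z-\omega|$ increases along $\gamma_\sigma$ for $\sigma>\sigma_*$, since the arc ends before the antipode. Therefore

$$F\ge f(\sigma)=F(\zeta(\sigma))\quad\text{on }\gamma_\sigma.\tag{16}$$

### C. The Attacker's strategy

Write $dF(z;\cdot)$ for the directional derivative.

**Lemma 5.** Let $z\in\mathcal O\setminus\{0,1\}$, and rotate the plane so that $W>0$. For all admissible $v,w$ there is a unit vector $u$ such that $u-M$ belongs to the tangent cone of $\mathcal O$ at $z$ and

$$F(z)\operatorname{Re}(w-v)+dF(z;u-M)\le-1.\tag{17}$$

*Proof.* By (6), inequality (17) holds with $F_{\tilde\omega}$ in place of $F$ whenever $m(\tilde\omega)>0$ and $u$ points from $z$ to $\tilde\omega$.

Assume $z\in\mathcal O_-$, and let $\hat u$ point from $z$ to its assigned $\omega$. The choice $u=\hat u$ works at interior points where $F$ is differentiable. It also works at $\zeta(0)$, where $\hat u=n$. Two cases remain.

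*The Barrier.* Let $z=\zeta(\sigma)$ with $0<\sigma<\pi/2$, and put $f=F(z)$. Then $\hat u=ne^{i\hat\chi}$, where $\hat\chi$ maximizes $q(\cdot)$. For $\sigma\le\sigma_*$ this follows from Lemma 3.

If $\langle M,n\rangle\le\cos\hat\chi$, take $u=\hat u$. Otherwise take $u=ne^{i\chi}$, where $0\le\chi<\hat\chi$ and $\cos\chi=\langle M,n\rangle$. Since $|M|\le1$, we have $u-M=c\,in$ with $c\ge0$. Now $F_{\omega_\chi}(z)=f$, and

$$dF(z;in)=-fQ\le-fq(\chi)=dF_{\omega_\chi}(z;in).$$

So (17) follows from the same inequality for $F_{\omega_\chi}$.

*The axis.* Let $z=p=p(\sigma)$ with $\sigma>\sigma_*$. Both $\omega_1$ and $\omega$ are above the axis, and $\arg(\omega-p)=\arg(\omega_1-p)+\pi/2$. Hence $\pi/2<\arg\hat u<\pi$.

If $\operatorname{Im}M\ge\operatorname{Im}\hat u$, take $u=\hat u$, so that $u-M$ points into the closed lower half-plane. The case $\operatorname{Im}M\le-\operatorname{Im}\hat u$ is symmetric. Otherwise take the unit vector $u$ with $\operatorname{Im}u=\operatorname{Im}M$ and $\operatorname{Re}u<0$. Then $u-M=-c$ with $c\ge0$.

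Let $G_p(Z)=|Z-p|/F(p)+g(Z)$, and let $\Sigma$ be the circle through $p,\omega,\bar\omega$. We claim that $G_p\le1$ on the arc of $\Sigma$ from $\omega$ to $\bar\omega$ that avoids $p$.

By (11) and $p\in\Gamma$, the gradient $\nabla G_p(\omega)$ is orthogonal to $\nu$. It is a positive multiple of $N$, since $S\ge0$ and $\langle\omega-p,N\rangle>0$. The counterclockwise tangent of $\Gamma$ at $\omega$ is $-N$. The counterclockwise tangents of $\Gamma$ and $\Sigma$ make an acute angle at $p$, hence also at $\omega$. So $G_p$ decreases from the value $1$ as one leaves $\omega$ along the stated arc. On $\Sigma$, the squared distance to any real point is affine in $\operatorname{Re}Z$. Thus $G_p$ is concave in $\operatorname{Re}Z$ there, and the claim follows.

The ray from $p$ in direction $u$ therefore meets $\{G_p=1\}$ at a point $\tilde\omega$ on or outside $\Sigma$. We have $F_{\tilde\omega}(p)=F(p)$, and

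$$dF(p;-1)=-F(p)\operatorname{Re}\frac1{p-\omega}\le-F(p)\operatorname{Re}\frac1{p-\tilde\omega}=dF_{\tilde\omega}(p;-1).$$

Again (17) follows. ∎

We use the following form of the discriminating domain theorem [12]. Let $\dot Y=\Phi(u,c)$, where $u$ and $c$ range over compact convex sets and $\Phi$ is affine. Let $\mathcal K$ be closed. Suppose that $\max_c\min_u\langle\Phi(u,c),\pi\rangle\le0$ for every proximal normal $\pi$ at every point of $\mathcal K$. Then, from each point of $\mathcal K$, some nonanticipative strategy $c(\cdot)\mapsto u(\cdot)$ keeps $Y$ in $\mathcal K$. The hypothesis holds if for every $c$ some velocity $\Phi(u,c)$ lies in the contingent cone of $\mathcal K$.

Let $z_0$ be the initial shape and let $\eta>0$ be small. Introduce a fictitious attacker $\tilde A$, the *guide*, with initial shape $\tilde z_0=z_0/(1-\eta)$. Put $\bar f=F(\tilde z_0)$. Add a clock $\tau$ with $\dot\tau=-1$ and $\tau(0)=|W(0)|\bar f$. Define

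$$\mathcal K=\{\tilde A=T\}\cup\big\{W\ne0,\ \tilde z\in\mathcal O\setminus\{1\},\ F(\tilde z)\le\min(\bar f,\tau/|W|)\big\}.$$

In $\mathcal O_-$ the function $F$ does not decrease along vertical lines traversed downward, because $\operatorname{Im}(z-\omega)\le0$. So $\bar f\le f(\sigma_1)$ for some $\sigma_1$. By (16), the set $\{F\le\bar f\}$ is compact and avoids the vertex. Hence $\mathcal K$ is closed.

To check the tangency condition, fix $v,w$ and rotate so that $W>0$ when $W\neq0$.

- If $\tilde A=T$, take $u=v$.
- If $F\operatorname{Re}(w-v)\le-1$, take $u=M$. This keeps the shape fixed and decreases $|W|F$ at rate at least $1$.
- Otherwise use Lemma 5. It decreases $|W|F$ at rate at least $1$ and decreases $F$ strictly.

The guide can therefore stay in $\mathcal K$. It meets $T$ for the first time at some $\tilde t\le\tau(0)$.

The real Attacker follows

$$A=(1-\lambda)\tilde A+\lambda T,\qquad \dot\lambda=\frac{(1-\alpha)\lambda}{|\tilde A-T|},\qquad\lambda(0)=\eta.$$

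This starts at the correct point, and its speed is at most $(1-\lambda)+\lambda\alpha+(1-\alpha)\lambda=1$. Since $|\tilde A-T|\le2(\tilde t-t)$, the value $\lambda=1$ is reached before $\tilde t$. At that moment $A=T$.

Up to that moment,

$$\frac d{dt}\ln|\tilde A-T|\ge-\frac2{1-\alpha}\,\frac d{dt}\ln\lambda,\qquad |W|\ge|\tilde A-T|,\qquad |1-z|\ge\eta.$$

Hence

$$|A-D|\ge\eta^{1+2/(1-\alpha)}|A(0)-T(0)|.$$

This margin does not depend on the team's controls. The Attacker may thus follow the same path with a sufficiently small time delay and finish by pure pursuit. It then uses only observed positions, is never intercepted, and loses an arbitrarily small amount of time. Since $\tau(0)\to V$ as $\eta\to0$, the upper bound in (b) is proved.

### D. The strategy of the Target and the Defender

If $\omega=0$, the Target flees along the initial line of sight and guarantees $J\ge|AT|/(1-\alpha)$. Otherwise we may assume $z_0\in\gamma_{\sigma_0}$ with $\sigma_0>\sigma_*$.

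We construct a *nominal play*, whose attacker is denoted $A^\circ$. This attacker heads at $P_\omega$ with unit velocity $\hat u$, and the team uses (3). Along the play, $|W|F$ decreases at unit rate, by (6) and $\nabla F=\nabla F_\omega$.

*Phase 1: straight flight.* Keep $\omega=\omega(\sigma_0)$, so that all velocities are constant. With $W_f=W(0)+V\dot W$,

$$\frac1{z(t)-\omega}=\frac{\overline{\nabla g(\omega)}}{m}-\frac{W_f}{m\hat u\,(V-t)}.$$

Hence $z$ moves monotonically toward $\omega$ on the circle through $\omega$, $\omega_2$ and $z_0$, which is $\Gamma_{\sigma_0}$. Initially $|z-\omega|$ decreases, because $\langle\hat u-M,\hat u\rangle\ge1-g(z_0)>0$. So $z$ runs along $\gamma_{\sigma_0}$ to $\zeta(\sigma_0)$.

*Phase 2: turn along the Barrier.* At $z=\zeta(\sigma)$, use $\omega=\omega(\sigma)$. As in Phase 1, $\dot z$ is tangent to $\Gamma_\sigma$, and hence to the Barrier. Thus $\dot z=c\,in/|W|$ for some real $c$.

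Since $\omega$ is above the axis, the angle between $1-\zeta$ and $1-\omega$ exceeds $\sigma-\varepsilon$. Therefore

$$c\sin\chi=1-\langle M,\hat u\rangle\ge(1-k)\big(1-\cos(\sigma-\varepsilon)\big).$$

So $c$ is bounded below by a positive constant, and $|(\ln|W|)'|\le2/c$. The play reaches $\sigma_*$ at a finite time $t_2$, with $W\ne0$ throughout.

The heading $\hat u=e^{i\vartheta}$ is the direction of $P_\omega-A^\circ=(\omega-\zeta)W$. By (13),

$$\dot\vartheta=\operatorname{Im}\frac{\dot\omega}{\omega-\zeta}=\frac{chq}{|W|}>0,\tag{18}$$

and this rate is bounded.

*Phase 3: tail chase.* At $t_2$ we have $\omega=0$. So $\hat u$ points from $A^\circ$ to $T$, and $|A^\circ-T|=(1-\alpha)(V-t_2)$. From then on $T$ flees in this direction.

The team flies its nominal paths open loop. If the shape of the *real* triangle ever reaches $g=1$, it switches to Lemma 1.

Consider a real Attacker that does not trigger the switch. If it captures $T$ before $t_2$, continue its path by $A=T$. In either case its shape stays in $\mathcal O$.

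Put $\Delta=A-A^\circ$. In Phase 1, $\langle\Delta,\hat u\rangle\le0$, because $\hat u$ is constant. In Phase 2, convexity of $\mathcal O$ gives $\langle\Delta/W,n\rangle\ge0$. Equivalently,

$$\langle\Delta,i\hat u\rangle\le\cot\chi\,\langle\Delta,\hat u\rangle.\tag{19}$$

Together with (18), this yields

$$\frac d{dt}\langle\Delta,\hat u\rangle\le\dot\vartheta\,\langle\Delta,i\hat u\rangle\le\dot\vartheta\cot\chi\,\langle\Delta,\hat u\rangle.$$

The coefficient is bounded, so Gronwall's inequality gives $\langle\Delta,\hat u\rangle\le0$ at $t_2$. Hence

$$\langle T-A,\hat u\rangle\ge(1-\alpha)(V-t_2)>0.$$

Capture has therefore not occurred, and it needs at least $V-t_2$ more time. This completes the proof of Theorem 1. ∎

*Remark.* The nominal play touches the Barrier, so the Attacker approximates it from inside $\mathcal R_c$. The Value does not depend on awarding simultaneous capture and interception to the team. Under the opposite convention the team switches at $g=1+\eta$. This perturbs (19), and hence the lower bound, by $O(\eta)$. After the switch $D$ reaches $T$ strictly before $A$ can, and the Target escapes [9].

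**Corollary 1.** At a state in $\mathcal R_c$, an Attacker with maximum flight time $t_{\max}$ wins if $t_{\max}>V$ and loses if $t_{\max}<V$.

## IV. Game of Degree Near the Vertex of the Barrier

The vertex $z=1$ corresponds to a Defender immediately behind the Attacker. There the Defender can impose a lead angle of up to $\varepsilon_0=\arcsin\alpha$. Against a fleeing Target, the closing speed then falls from $1-\alpha$ to $\beta-\alpha$, which changes sign at $\alpha=1/\sqrt2$.

**Theorem 2.** Consider states of the game (1) in $\mathcal R_c$, and put $d=|AD|/|AT|$. The following limits and estimates are uniform over these states.

(a) If $\alpha<1/\sqrt2$, then $V<|AT|/(\beta-\alpha)$ everywhere, and $V/|AT|\to1/(\beta-\alpha)$ as $d\to0$.

(b) If $\alpha=1/\sqrt2$, then $V/|AT|\sim\sqrt{\ln(1/d)}$ as $d\to0$.

(c) If $\alpha>1/\sqrt2$, then for small $d$ the ratio $V/|AT|$ lies between two positive constant multiples of $d^{-\mu}$, where

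$$\mu=\frac1{4\alpha\sqrt{1-\alpha^2}}-\frac12.$$

*Proof.* We have $V/|AT|=F(z)/|z|$ and $d=|1-z|/|z|$. We first study $f$ as $\delta\to0$. Put $L=\ln(1/\delta)$ and $\lambda=1/f\le1-\alpha+O(\delta)$. Define

$$E=\frac{\cos(\varepsilon_0-\chi)-\lambda}{\alpha},\qquad H=\frac{1-E^2}{2(E-\sin\chi)}.$$

The quantity $E-\sin\chi=(\beta\cos\chi-\lambda)/\alpha$ is bounded below by a positive constant, since $\beta^2>1-\alpha$.

For $Z=\zeta+rne^{i\chi}$ with $0<r\le\sqrt\delta$, equation (4) gives

$$|Z|=k-r\cos(\varepsilon-\chi)+O(r^2),\qquad |1-Z|^2=\delta^2+r^2-2r\delta\cos(\sigma+\chi).$$

The condition $Z\in\Omega$ reads $|1-Z|\le\delta+r(E+O(\sqrt\delta))$. After squaring, it becomes $\delta/r\ge H+O(\sqrt\delta)$. Taking $r=\min(\ell(\chi),\sqrt\delta)$, we obtain, uniformly in $\chi$,

$$\delta/\ell(\chi)=H_++O(\sqrt\delta),\qquad H_+=\max(H,0).\tag{20}$$

Since $\delta'=-\sin\sigma=-1+O(\delta^2)$, equation (8) becomes

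$$\frac{d\ln f}{dL}=\Theta(\lambda)+O(e^{-L/2}),\qquad \Theta(\lambda)=\max_{0\le\chi\le\varepsilon_0}H_+\sin\chi.\tag{21}$$

The function $\Theta$ is Lipschitz. Since $E$ increases with $\chi$, it is positive exactly when $\lambda>\beta-\alpha$. As $\lambda$ is decreasing, (21) forces

$$\lim\lambda\le\max(\beta-\alpha,0).\tag{22}$$

*Case (a).* By (16) and (22), $\liminf_{z\to1}F\ge1/(\beta-\alpha)$.

For the upper bound, follow the nominal play, which lasts for time $V$. In Phase 2 the lead angle is $\varepsilon-\chi<\varepsilon_0$, and in Phase 3 it is zero. So the range $|A^\circ-T|$ falls at a rate exceeding $\beta-\alpha$ in these phases. In Phase 1 the range is convex in time, so it falls at least as fast as at the start of Phase 2. Hence $V<|AT|/(\beta-\alpha)$. The same inequality is immediate when $\omega=0$.

*Case (b).* Here $\lambda\to0$ and $E=\cos\chi+\sin\chi-\sqrt2\lambda$. If $H>0$, then $\chi=O(\lambda)$, and for such $\chi$ we have $H=\sqrt2\lambda-\chi+O(\lambda^2)$. Hence $\Theta=\lambda^2/2+O(\lambda^3)$. Equation (21) gives first $f=e^{o(L)}$ and then $d(f^2)/dL\to1$. Thus $f\sim\sqrt L$ and $\delta q\sim1/(2L)$.

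*Case (c).* At $\lambda=0$,

$$H\sin\chi=\frac{\sin(2\varepsilon_0-2\chi)-2\alpha\beta}{4\alpha\beta}.$$

Its maximum is $\mu>0$, attained at $\chi=\varepsilon_0-\pi/4$. So $f$ grows exponentially in $L$, and $\Theta(\lambda)-\mu$ is integrable in $L$. Therefore $f\delta^\mu$ has a positive finite limit, and $\delta q\to\mu$.

It remains to pass from $\zeta(\sigma)$ to a general point $z\in\gamma_\sigma$ in cases (b) and (c). By (15) and (16),

$$1\le F(z)/f\le1+O(\delta/\ell).$$

By (20), this ratio tends to $1$ in case (b) and is bounded in case (c).

Also $|1-z|=O(\delta)$. The power of the point $1$ with respect to $\Gamma_\sigma$ is $\delta^2(1-j/(2x))$. This is at least $\delta^2/3$ for small $\delta$, since $x\ge a/k$. Consequently

$$|1-z|\ge\frac{\delta}{3\,(1+1/(\delta x))},\qquad \delta x\ge\delta q\cot\varepsilon_0.$$

Thus $\ln(1/d)\sim L$ in case (b), and $d$ is comparable to $\delta$ in case (c). ∎

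## V. Examples

*Example 1.* The counterexample to pure pursuit in [9] has $\alpha=0.5$, $T=(6.4,3)$, $A=(8,0.5)$ and $D=(1.5,-1)$. Here $\varphi\approx83^\circ$, whereas $\varphi_*<60^\circ$ for every $\alpha$. Theorem 1 gives $V=2\sqrt{8.81}\approx5.94$. So the pure pursuit *time* is the Value at this state, although the pure pursuit *strategy* loses. The missing ingredient is the lead angle of Lemma 5, applied near the Barrier.

*Example 2.* For $\alpha=0.6$, equation (7) gives $j_*\approx0.915$, $\varphi_*\approx20.6^\circ$ and $p(\sigma_*)\approx0.913$. A Defender directly behind the Attacker delays capture exactly when $|AD|<(1-p(\sigma_*))|DT|\approx0.087\,|DT|$. These collinear states form a dispersal surface, on which the team chooses between $\omega$ and $\bar\omega$. As $|AD|/|AT|\to0$, the Value tends to $5|AT|$, twice the undefended capture time.

*Example 3.* For $\alpha=0.96$, the exponent in Theorem 2 is $\mu\approx0.43$. Fix the initial range and the Attacker's maximum flight time. A Defender placed close enough behind the Attacker then saves the Target, although the state lies in $\mathcal R_c$.

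## VI. Conclusions

The minimum-time TAD game has been solved in the plane for point capture and a Defender as fast as the Attacker. The Value is the time needed to catch a virtual target, whose location follows from the scalar equation (8). This also gives the winning region of an Attacker with limited endurance. A Defender that cannot force interception still delays capture in the region (10), by an unbounded factor exactly when $\alpha\ge1/\sqrt2$. Unequal Attacker and Defender speeds, positive capture radii, and several Defenders are not covered here.

## References

[1] R. Isaacs, *Differential Games*. New York: Wiley, 1965.

[2] E. Garcia, D. W. Casbeer, and M. Pachter, "Design and analysis of state-feedback optimal strategies for the differential game of active defense," *IEEE Transactions on Automatic Control*, vol. 64, no. 2, pp. 553–568, 2019.

[3] E. Garcia, D. W. Casbeer, and M. Pachter, "Active target defense differential game with a fast defender," arXiv:1502.02747, 2015.

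[4] D. W. Casbeer, E. Garcia, and M. Pachter, "The target differential game with two defenders," *Journal of Intelligent & Robotic Systems*, 2018, doi:10.1007/s10846-017-0563-0.

[5] T. Zhao, Z. Ji, and L. Zhao, "Three-dimensional active defense of a surface target," arXiv:2611.39327, 2026.

[6] V. Turetsky and V. Y. Glizer, "Defender-attacker-target game: open-loop solution," arXiv:1803.01663, 2018.

[7] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[8] L. Liang, F. Deng, Z. Peng, X. Li, and W. Zha, "A differential game for cooperative target defense," *Automatica*, vol. 102, pp. 58–71, 2019.

[9] E. Garcia, D. W. Casbeer, and M. Pachter, "The complete differential game of active target defense," arXiv:2002.04054, 2020.

[10] E. Garcia, D. W. Casbeer, and M. Pachter, "Pursuit in the presence of a defender," *Dynamic Games and Applications*, vol. 9, no. 3, pp. 652–670, 2019.

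[11] J. V. Breakwell and P. Hagedorn, "Point capture of two evaders in succession," *Journal of Optimization Theory and Applications*, vol. 27, no. 1, pp. 89–97, 1979.

[12] P. Cardaliaguet, "A differential game with two players and one target," *SIAM Journal on Control and Optimization*, vol. 34, no. 4, pp. 1441–1460, 1996.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. New York: Springer, 1988.
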